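# Linearly convergent Newton methods for convex analytic vector optimization without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton methods for a real analytic map that has a compact level set and is convex with respect to a closed convex pointed cone with nonempty interior. Strong convexity is not assumed. We first show that the usual min–max Newton direction can then be slow: on certain polynomial problems with the semidefinite order, no monotone steplength rule gives linear convergence to the efficient set. We replace this direction by the analytic center of the level set of the quadratic model.

Suppose that the barrier of the cone is definable in $\mathbb R_{\rm an,exp}$, as in the polyhedral, Lorentz and semidefinite cases. Then, with randomly damped Armijo steps, the method converges at least R-linearly to an efficient point, with probability one, from almost every noncritical point of the level set. The convergence is q-quadratic at nondegenerate limits. For arbitrary cones, a deterministic variant with averaged Hessians converges R-linearly from every noncritical point of the level set. On polynomial problems, its number of iterations per digit of accuracy is, after an initial phase, polynomial in the dimensions and the degree.

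**Keywords:** vector optimization; efficient points; Newton method; singular Hessians; analytic center; o-minimality

## 1 Introduction

A closed convex pointed cone $K\subset\mathbb R^m$ orders the values of a map $F$, and vector optimization looks for points whose values cannot be improved in this order. Descent methods approach such points by improving the whole vector $F$ at each iteration, without asking the user for weights.

The basic second order descent method is due to Fliege, Graña Drummond and Svaiter [4] for $K=\mathbb R^m_+$, and to Graña Drummond, Raupp and Svaiter [8] for general cones. Its direction minimizes the largest of the scalarized quadratic models, and it converges quadratically when $F$ is smooth and strongly $K$-convex. That hypothesis makes every weighted sum of the objectives strongly convex, so that any choice of weights already gives an efficient point. It fails as soon as one objective is linear or has a singular Hessian. This leaves the question of how fast a Newton method can reach an efficient point when $F$ is only $K$-convex.

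Later work includes semilocal theorems under nonsingularity conditions [17], and safeguarded and cubically regularized methods for nonconvex problems [6, 7]. For convex multicriteria problems, Wu, Wang and Hu [18] recently obtained the rate $o(1/k^2)$ for a regularized Newton method, using a merit function that measures weak efficiency. In the scalar case, Karimireddy, Stich and Jaggi [11] proved linear convergence when the Hessians at different points are comparable. Without such a condition, Newton iterates with line searches may converge to a nonstationary point [12]. Cutting plane methods converge linearly on scalarized convex problems, but their iterates are not monotone in the cone order.

We assume only that $F$ is real analytic and $K$-convex, with a compact level set, and we prove three results.

First, the direction of [8] has to be changed. For the semidefinite cone there are polynomial problems on which it is at best sublinear from an open set of starting points. This holds for every subbase and every steplength rule, random or not, that keeps $F$ monotone (Theorem 3.1).

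Second, the analytic center of the level set of the quadratic model is a suitable replacement. Let the barrier of $K$ be definable in $\mathbb R_{\rm an,exp}$. With exact Hessians, no regularization and random damping, the method almost surely converges at least R-linearly, from almost every noncritical starting point. The limit is efficient, and not merely weakly efficient. For polynomials, the rate at which the efficiency gap decreases is independent of the coefficients (Theorem 6.1). The convergence is q-quadratic under a condition at the limit that is weaker than strong $K$-convexity (Theorem 6.2).

Third, averaging the Hessians removes both the randomization and the restriction on the cone. It also gives an explicit iteration bound, which for polynomial maps is polynomial in the dimensions and the degree (Theorem 7.1).

The second result rests on a volume argument. When the Armijo rule returns a very short step, one central weight detects a loss of curvature, and the random step then spreads the distribution of the iterate. Since the level set has finite volume, this cannot happen too often.

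Several ingredients come from elsewhere. Centers of level sets go back to Huard [10], and a first order direction based on a product of gains was proposed by Navon et al. [14]. Lemma 2.1 uses the Bautin ideal, as in [5], and the bodies of Lemma 5.2 are modeled on those of [2]. Sumi [16] studied random relaxation of Newton's method for complex polynomials in one variable. Hessian averaging is used for stochastic problems in [13].

## 2 Notation and auxiliary results

Let $K\subset\mathbb R^m$ be a *proper* cone, that is, closed, convex, pointed and with nonempty interior. We write $u\preceq v$ if $v-u\in K$, and $u\prec v$ if $v-u\in\operatorname{int}K$. The positive polar cone is $K^*$.

Throughout, $U\subset\mathbb R^n$ is open and convex, and $F:U\to\mathbb R^m$ is real analytic and $K$-convex. Thus $f_w:=\langle w,F\rangle$ is convex for each $w\in K^*$. We denote its gradient by $g_w$ and its Hessian by $H_w$, and set
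$$R(y,x):=F(y)-F(x)-JF(x)(y-x)\in K,\qquad R_w:=\langle w,R\rangle .$$
The level set and the *efficiency gaps* at $x$ are
$$L(x):=\{y\in U\mid F(y)\preceq F(x)\},$$
$$G_w(x):=\sup_{y\in L(x)}\langle w,F(x)-F(y)\rangle,\qquad G(x):=\sup_{y\in L(x)}\|F(x)-F(y)\|.$$
The point $x$ is *efficient* if $G(x)=0$. For fixed $w\in\operatorname{int}K^*$, the gaps $G_w$ and $G$ agree up to constant factors.

The point $x$ is *critical* if no $h$ satisfies $JF(x)h\prec0$. Equivalently, $g_w(x)=0$ for some $w\in K^*\setminus\{0\}$, called a *multiplier*. The critical points are the weakly efficient ones [8, Proposition 2.3].

We fix $\sigma\in(0,1)$ and a **compact** level set $\Gamma$ of a noncritical point. We also fix $\delta\in(0,1]$ and a compact polytope $M$ such that
$$\Gamma+\delta(\Gamma-\Gamma)\subset M\subset U .$$
The *polynomial case* is that in which $U=\mathbb R^n$ and $F$ has degree at most $d$, with $d\ge2$. In this case we take instead $\delta=1$ and $M=\mathbb R^n$.

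The letters $c,C$ denote positive constants, independent of the points and weights under consideration, which may change from line to line. In the polynomial case, those in Lemma 2.1, Section 5 and the proof of Theorem 6.1 depend only on $n,d,K,\sigma$ and the barrier $b$ of Section 4.

**Lemma 2.1.** *There are $A\ge1$ and $p\ge2$ such that, for all $w\in K^*$, all $x,x+h\in M$ and all $\tau\in[0,1]$:*

1. *$H_w(x+\tau h)[h,h]\le A\,R_w(x+h,x)$.*
2. *$R_w(x+\tau h,x)\ge c\,\tau^pR_w(x+h,x)$.*
3. *$R_w(x-\tau h,x)\le C\,R_w(x+h,x)$, provided that $x-\tau h\in M$.*

*In the polynomial case one can take $A=64d^4$ and $p=d$.*

*Proof.* In the polynomial case, $k(t)=H_w(x+th)[h,h]$ is a nonnegative polynomial of degree at most $d-2$, and $R_w(x+h,x)=\int_0^1(1-t)k(t)\,dt$. By Markov's inequality [1], $k\ge\frac12\max_{[0,1]}k$ on a subinterval of length $1/(4d^2)$. This gives item 1. Items 2 and 3 follow from the equivalence of norms on polynomials of bounded degree.

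In general, let $\lambda=(x,u,w)$ range over the compact set where $x\in M$ and $\|u\|=\|w\|=1$, and write
$$k(\lambda,t)=H_w(x+tu)[u,u]=\sum_j a_j(\lambda)t^j .$$
The ring of analytic germs at a given $\lambda_0$ is Noetherian. So, for every large $N$, the germs $a_0,\dots,a_N$ generate all the $a_j$. Let $I$ be the ideal they generate in the ring of germs at $(\lambda_0,0)$. The germ $\sum_{j>N}a_jt^{j-N-1}$ belongs to $I+(t^i)$ for all $i$, and hence to $I$, by Krull's intersection theorem. By compactness, there are $N$ and $r_0\le1$ such that
$$\Big|k(\lambda,t)-\sum_{j\le N}a_j(\lambda)t^j\Big|\le C|t|^{N+1}\max_{j\le N}|a_j(\lambda)|$$
for all $\lambda$ and all $|t|\le r_0$.

Put $\mu(r)=\max_{j\le N}|a_j|r^j$. For $|t|\le r\le r_0$, the right hand side is at most $Cr\mu(r)$. After decreasing $r_0$, equivalence of norms shows that both
$$\max_{|t|\le r}|k|\qquad\text{and}\qquad r^{-2}\int_0^r(r-t)|k|\,dt$$
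lie between $c\mu(r)$ and $C\mu(r)$. Since $\mu(\tau r)\ge\tau^N\mu(r)$, all three items follow for $\|h\|\le r_0$, with $p=N+2$.

The same estimate bounds $|k|$ on an interval of length $r_0$ by $C$ times its maximum on an adjacent one, when the common endpoint corresponds to a point of $M$. A bounded number of repetitions gives $|k|\le C\mu(r_0)$ whenever $x+tu\in M$. This settles the case $\|h\|>r_0$. □

For noncritical $x\in\Gamma$, let $\bar c(x)$ be the centroid of the convex body $L(x)$, and put $a(x):=F(x)-F(\bar c(x))$.

**Lemma 2.2.** *Let $x\in\Gamma$ be noncritical, $w\in K^*$ and $y,y',y''\in L(x)$. Then $a(x)\succ0$ and*
$$G_w(x)/(n+1)\le\langle w,a(x)\rangle\le G_w(x), \tag{1}$$
$$-g_w(y)^T(y'-y)\le3A\,G_w(x),\qquad H_w(y)[y'-y'',y'-y'']\le16A^2G_w(x). \tag{2}$$

*Proof.* A classical property of the centroid gives $\bar c+(\bar c-y)/n\in L(x)$. By $K$-convexity, $F(x)-F(y)\preceq(n+1)a(x)$. This proves (1) and $a(x)\succ0$.

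Let $\beta=-g_w(y)^T(y'-y)$, so that $R_w(y',y)\le G_w(x)+\beta$. By item 1 of Lemma 2.1,
$$-G_w(x)\le f_w\Big(y+\frac{y'-y}A\Big)-f_w(y)\le-\frac\beta A+\frac{G_w(x)+\beta}{2A}.$$
Hence $\beta\le3AG_w(x)$ and $H_w(y)[y'-y,y'-y]\le4A^2G_w(x)$. The triangle inequality completes the proof. □

**Lemma 2.3.** *Suppose that $x^k\in\Gamma$, $F(x^{k+1})\preceq F(x^k)$, and $G(x^k)=O(\rho^k)$ with $\rho<1$. Then $\{x^k\}$ converges R-linearly to an efficient point.*

*Proof.* The map $F$ is not constant on any segment issuing from a point of $\Gamma$. Otherwise, by analyticity, the compact set $\Gamma$ would contain the whole intersection of a line with $U$.

By compactness, there is an integer $p'$ such that the derivatives of orders $1,\dots,p'$ of $t\mapsto F(y+tu)$ at $0$ are jointly bounded away from zero, for $y\in\Gamma$ and $\|u\|=1$. Taylor's formula then gives
$$\max_{0\le t\le r}\|F(y+tu)-F(y)\|\ge cr^{p'}$$
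for small $r$. Applying this to chords of $L(x)$, we get $\operatorname{diam}L(x)\le CG(x)^{1/p'}$. So the nested compact sets $L(x^k)$ shrink R-linearly to a point $\bar x$, and $L(\bar x)=\{\bar x\}$. □

Let $x\in\Gamma$ and $JF(x)s\prec0$. The numbers $t\in[0,1]$ that satisfy the Armijo condition
$$x+ts\in U,\qquad F(x+ts)\preceq F(x)+\sigma tJF(x)s \tag{3}$$
form an interval $[0,T^*]$, where $T^*=T^*(x,s)>0$.

**Lemma 2.4.** *In this situation:*

1. *If $T^*<1$, there is $w\in K^*\setminus\{0\}$ with $R_w(x+T^*s,x)=-(1-\sigma)T^*g_w(x)^Ts$.*
2. *If $0<T\le T^*$ and $0\le\lambda\le\frac12$, then $z=x+\lambda\sigma Ts$ is a noncritical point of $L(x)$, and*
$$(1-\lambda)G_w(x)\le G_w(z)\le G_w(x)+\lambda\sigma^2Tg_w(x)^Ts\qquad\forall w\in K^*.$$

*Proof.* If $T^*<1$, the difference of the two sides of (3) at $T^*$ lies on the boundary of $K$. A supporting functional gives item 1.

For item 2, $K$-convexity and (3) give
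$$F(z)\succeq F(x)+\lambda\sigma TJF(x)s\succeq(1-\lambda)F(x)+\lambda F(x+Ts).$$
So, for $y\in L(x)$, the point $y'=(1-\lambda)y+\lambda(x+Ts)$ satisfies
$$F(z)-F(y')\succeq(1-\lambda)(F(x)-F(y)).$$
This proves the lower bound and shows that $z$ is not weakly efficient. The remaining assertions follow from (3) with $t=\lambda\sigma T$. □

## 3 The min–max Newton direction

Denote the quadratic model at $x$ and its level set by
$$q_x(h):=JF(x)h+\tfrac12D^2F(x)[h,h],\qquad S(x):=\{h\mid q_x(h)\preceq0\}.$$
A *subbase* is a compact set $W\subset K^*\setminus\{0\}$ whose convex hull generates $K^*$. The directions used in [8] are the minimizers of $\varphi_W(q_x(\cdot))$, where $\varphi_W(y)=\max_{w\in W}\langle w,y\rangle$. We call them *min–max directions*.

Let $\mathbb S^j$ be the space of symmetric matrices of order $j$. In this section the variable is a pair $(x,Y)\in\mathbb R\times\mathbb S^3$.

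**Theorem 3.1.** *Let $K$ be the positive semidefinite cone of $\mathbb S^7$, and let $\varepsilon>0$. There is a $K$-convex polynomial map $F:\mathbb R\times\mathbb S^3\to\mathbb S^7$ with compact level sets, whose efficient and weakly efficient sets both equal $\{x=0\}$, and which has the following property.*

*For every subbase $W$ there is $\hat x>0$ such that, if $0<x_0<\hat x$ and $\{(x_k,Y_k)\}$ is generated by nonnegative steps along min–max directions with $F(x_{k+1},Y_{k+1})\preceq F(x_k,Y_k)$, then*
$$x_k>0\ \text{ for all }k,\qquad x_{k+1}/x_k\to1 .$$
*If $\varphi_W$ is the largest eigenvalue, then also $\liminf_k k^{\varepsilon}x_k>0$.*

*Proof.* Take an odd integer $\ell\ge5$ with $3/(\ell-3)\le\varepsilon$. Put $N=3\ell-1$, which is even, and
$$(e_1,e_2,e_3)=(\ell-2,\ell-1,\ell),\qquad D_x=\operatorname{diag}(x^{e_1},x^{e_2},x^{e_3}).$$
For positive semidefinite $\Sigma\in\mathbb S^3$, define
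$$\Phi_\Sigma(x)=\int_0^x(x-t)D_t\Sigma D_t\,dt,\qquad Z_\Sigma=\int_0^1D_t\Sigma D_t\,dt .$$
Then $\Phi_\Sigma'(x)=xD_xZ_\Sigma D_x$ and $\Phi_\Sigma''(x)=D_x\Sigma D_x\succeq0$.

Let $\kappa$ be the maximum of $u^T\Sigma u/u^TZ_\Sigma u$. For $\Sigma=\mathbf 1\mathbf 1^T$, the matrix $Z_\Sigma$ has entries $1/(e_i+e_j+1)$. The classical formula for the sum of the entries of an inverse Cauchy matrix gives
$$\kappa=\mathbf 1^TZ_\Sigma^{-1}\mathbf 1=\sum_i(2e_i+1)=6\ell-3>2(N-1).$$
Now fix $\Sigma=\mathbf 1\mathbf 1^T+\delta'I$, with $\delta'>0$ so small that $\kappa>2(N-1)$ still holds. Write $Z=Z_\Sigma$, and let $u$ be a unit maximizer of the quotient. It is not parallel to a coordinate axis, since on the axes the quotient equals $2e_i+1<\kappa$.

The matrices $\Sigma_1=\delta'(I-uu^T)$ and $\Sigma_2=\Sigma-\Sigma_1$ are positive semidefinite. Define
$$F(x,Y)=\operatorname{diag}\big(x^N,\ \Phi_{\Sigma_1}(x)+Y,\ \Phi_{\Sigma_2}(x)-Y\big).$$
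This map is $K$-convex, its level sets are compact, and the points with $x=0$ are efficient. If $x\ne0$, then $\Phi_\Sigma(x)\succ0$, so $(x,Y)$ is strictly dominated by $(0,Y+\frac12\Phi_{\Sigma_1}(x)-\frac12\Phi_{\Sigma_2}(x))$.

*The direction.* Let $0<x\le1$, and write a direction as $(-\rho x,V)$. The three blocks of the model satisfy
$$q_0=-x^N\phi(\rho),\qquad q_1+q_2=-\rho x^2D_x\big(Z-\tfrac\rho2\Sigma\big)D_x,$$
where $\phi(\rho)=N\rho-\frac12N(N-1)\rho^2$. The difference $q_1-q_2$ can be prescribed freely through $V$.

Put $\rho_0=2/\kappa<1/(N-1)$. The function $\phi$ is strictly increasing on $[0,\rho_0]$. For $\rho\ge0$ we have $Z-\frac\rho2\Sigma\succeq(1-\rho/\rho_0)Z$, and the two quadratic forms agree at $u$. A min–max direction makes the model negative definite, so it has $0<\rho<\rho_0$.

Let $\chi(\Lambda)=-\varphi_W(-\operatorname{diag}(1,\Lambda I))$ for $\Lambda>0$. This function is positive and nondecreasing. It has a finite limit $\chi_\infty$, because $\operatorname{conv}W$ contains a positive multiple of $\operatorname{diag}(1,0)$. Since $\varphi_W$ is monotone, the optimal value is at least $-\chi_\infty x^N\phi(\rho)$.

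For comparison, take any $\rho'\in(0,\rho_0)$ and choose $V$ so that $q_1=q_2$. Both blocks are then $\preceq-c\rho'(\rho_0-\rho')x^{2\ell+2}I$. Therefore
$$\chi_\infty\,\phi(\rho)\ge\phi(\rho')\,\chi\big(c(\rho_0-\rho')x^{3-\ell}\big).$$
It follows that $\rho\to\rho_0$ as $x\to0$, uniformly over all min–max directions. For the largest eigenvalue, $\chi(\Lambda)=\min\{1,\Lambda\}$, and so $\rho_0-\rho\le Cx^{\ell-3}$.

*The step.* Freeze $v=D_x^{-1}u$ at the current point, and consider the scalar objective $v^T(\Phi_{\Sigma_1}+Y)v$. Its Hessian vanishes at the current point, because $\Sigma_1u=0$. Its derivative along the min–max direction is therefore
$$v^Tq_1v\ge v^T(q_1+q_2)v\ge-C\rho x^2(\rho_0-\rho).$$
After a step $t$, with $\tau=t\rho$, its first order remainder is
$$x^2\int_0^\tau(\tau-r)\,\|\Sigma_1^{1/2}D_{1-r}u\|^2\,dr\ge cx^2\tau^4 .$$
The inequality follows from equivalence of norms: the polynomial $r\mapsto\Sigma_1^{1/2}D_{1-r}u$ has nonzero derivative at $0$, since $u$ is not parallel to an axis.

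This objective cannot increase, so $\tau^3\le C(\rho_0-\rho)$. Choose $\hat x$ so that this forces $\tau\le\frac12$ for $x<\hat x$. Then $x_{k+1}=(1-\tau_k)x_k>0$. Either $x_k$ has a positive limit, or $x_k\to0$ and hence $\tau_k\to0$. In both cases $x_{k+1}/x_k\to1$.

For the largest eigenvalue, $\tau_k\le Cx_k^\beta$ with $\beta=(\ell-3)/3$. Hence $x_{k+1}^{-\beta}\le x_k^{-\beta}+C$, which gives the last assertion. □

In this example, the min–max direction gives up almost all the gain available to one weight in order to improve another. The direction defined next never does so.

## 4 The centered Newton direction

Let $b$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. Examples are $-\sum\log y_i$ and $-\log\det y$. Every proper cone in $\mathbb R^m$ has such a barrier with $\nu=m$ [9].

We use the following standard facts [15, Chapter 2]. The function $b$ is $C^3$, has positive definite Hessian, and tends to $+\infty$ at the boundary of $K$. For $y\succ0$ and $w=-\nabla b(y)$,
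$$w\in\operatorname{int}K^*,\qquad\langle w,y\rangle=\nu,\qquad v\preceq\langle w,v\rangle\,y\quad\forall v\in K. \tag{4}$$
The last relation combines $\nabla^2b(y)[v,v]\le\langle w,v\rangle^2$ with the inclusion of the Dikin ellipsoid in $K$.

Let $\mathcal K$ be the proper cone of symmetric bilinear maps $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ with $B[h,h]\in K$ for all $h$. It contains every $D^2F(x)$.

**Lemma 4.1.** *Let $x$ be noncritical, $B\in\mathcal K$ and $q(h)=JF(x)h+\frac12B[h,h]$. Suppose that $S=\{h\mid q(h)\preceq0\}$ is bounded. Then $b(-q(\cdot))$ has positive definite Hessian and a unique minimizer $s$. Moreover, $s$ minimizes $\langle w,q(\cdot)\rangle$ for $w=-\nabla b(-q(s))$, and*
$$\nu\,q(s)\preceq q(h)\qquad\forall h\in S. \tag{5}$$

*Proof.* The domain $\{q\prec0\}$ is nonempty, convex and bounded, and the function tends to $+\infty$ at its boundary. With $w=-\nabla b(-q(h))$ and $v=JF(x)u+B[h,u]$, its second derivative at $h$ in the direction $u$ is
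$$\nabla^2b(-q(h))[v,v]+\langle w,B[u,u]\rangle .$$
If this vanishes, then $B[u,\cdot]=0$ and $JF(x)u=0$. So $\mathbb Ru\subset S$, and $u=0$.

The optimality condition at $s$ says that the gradient of the convex function $\langle w,q(\cdot)\rangle$ vanishes there. Hence $\langle w,-q(h)\rangle\le\nu$ for all $h$, and (5) follows from (4). □

Let $X$ be the set of noncritical points $x$ for which $S(x)$ is bounded. For $x\in X$, the *centered Newton direction* is
$$s(x):=\arg\min_h\ b(-q_x(h)).$$
For $m=1$ it is the classical Newton direction. Let $T(x)$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ that satisfies (3) with $s=s(x)$.

**Proposition 4.2.**

1. *The set $X$ is open and contains almost every noncritical point of $\Gamma$. The map $s$ is $C^1$ on $X$.*
2. *$L(x)\subset x+A\,S(x)$ for all $x\in\Gamma$.*
3. *For $x\in X\cap\Gamma$, $s=s(x)$ and $w\in K^*$,*
$$-g_w(x)^Ts\ge\frac{G_w(x)}{\nu A},\qquad H_w(x)[s,s]\le-2g_w(x)^Ts. \tag{6}$$

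*Proof.* The set $S(x)$ is unbounded exactly when some unit vector $u$ satisfies $D^2F(x)[u,u]=0$ and $JF(x)u\preceq0$. So $X$ is open, and $s$ is $C^1$ by the implicit function theorem.

Fix $w\in\operatorname{int}K^*$. By analyticity, $H_w$ attains its largest rank on an open subset of $U$ of full measure. Suppose that a point $x\in\Gamma$ of this subset admits such a vector $u$. The fiber $\{g_w=g_w(x)\}$ is convex. By the constant rank theorem, near $x$ it is a manifold with tangent space $\ker H_w(x)$. It therefore contains a segment through $x$ parallel to $u$.

On this segment $R_w(\cdot,x)=0$, and hence $R(\cdot,x)=0$. By analyticity, $F$ is affine on $(x+\mathbb Ru)\cap U$. Then $\Gamma$ contains $(x+\mathbb R_+u)\cap U$, contradicting compactness. This proves item 1.

For $y\in L(x)$, item 1 of Lemma 2.1 gives
$$q_x\big((y-x)/A\big)\preceq\big(F(y)-F(x)\big)/A .$$
This proves item 2 and, together with (5), the first inequality in (6). The second one restates $q_x(s)\preceq0$. □

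## 5 Additional properties of the centered direction

In this section and the next, **we assume that $b$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$**. This structure contains the semialgebraic sets, the exponential, the logarithm, and the restrictions of analytic functions to compact polytopes. The usual barriers of polyhedral, Lorentz and semidefinite cones, and of their products, are therefore admissible.

We need one property of this structure [3]: the sets of a definable family have a uniformly bounded number of connected components. In the polynomial case we count the coefficients of $F$ among the parameters of the family.

Consider a definable family of $C^1$ maps $\Phi$ from open subsets of $\mathbb R^j$ to $\mathbb R^j$. Regular points are isolated in their fibers, so each fiber contains a bounded number of them. The area formula then gives
$$\int_Y\varphi(\Phi)\,|\det J\Phi|\le C\int_{\Phi(Y)}\varphi \tag{7}$$
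for all Borel sets $Y$ and all Borel functions $\varphi\ge0$, with one constant for the whole family.

The weight that stops the Armijo search may be anywhere in $K^*$. We first show that the loss of curvature is also detected by a weight determined by a rough approximation of $a(x)$.

**Lemma 5.1.** *Let $x\in X\cap\Gamma$, $T=T(x)<1$ and $\Delta=Ts(x)$. Let $v/2\preceq a(x)\preceq2v$, $w=-\nabla b(v)$ and $\eta=R_w(x+\Delta,x)$. Then*
$$cT\le\eta\le C,\qquad H_w(x)[\Delta,\Delta]\le CT^{1/p}\eta .$$

*Proof.* Write $a=a(x)$ and $s=s(x)$. By (4), for $r\in K$ and $w'\in K^*\setminus\{0\}$,
$$\langle w,r\rangle\ge\frac{\langle w',r\rangle}{2\langle w',a\rangle}. \tag{8}$$
By (1) and (4), $G_w(x)\le2(n+1)\nu$. With $\beta=-g_w(x)^T\Delta$, inequality (2) gives $\eta\le\beta\le C$.

We have $T\le T^*<2T$ and $T^*<1$. Item 1 of Lemma 2.4, combined with (6), (1) and (8), gives $R_w(x+T^*s,x)\ge cT$. By item 2 of Lemma 2.1, $\eta\ge cT$.

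Next consider the numbers $t\ge0$ such that $x+t\Delta\in U$ and $F(x+t\Delta)\preceq F(x)+\delta a$. For each of them, $K$-convexity shows that
$$y_t=\frac{x+t\Delta+\delta\bar c(x)}{1+\delta}\in L(x).$$
Thus $x+t\Delta=y_t+\delta(y_t-\bar c(x))$ lies in the compact set $\Gamma+\delta(\Gamma-\Gamma)$, and there is a largest such number $t_1\ge1$. Since $g_w(x)^T(\bar c(x)-x)\le0$, inequality (2) applied to $x$ and $y_{t_1}$ gives $t_1\beta\le C$.

By maximality, some $w'\in K^*\setminus\{0\}$ satisfies $f_{w'}(x+t_1\Delta)-f_{w'}(x)=\delta\langle w',a\rangle$. Since $g_{w'}(x)^T\Delta\le0$, inequality (8) yields $R_w(x+t_1\Delta,x)\ge\delta/2$. Hence
$$\eta\ge ct_1^{-p}\ge c\beta^p .$$
The two lower bounds on $\eta$ together give $\eta\ge cT^{1-1/p}\beta$. Finally, $H_w(x)[\Delta,\Delta]\le2T\beta$ by (6). □

We now use the loss of curvature to build a function that is small at $x$ and has a derivative of order one along the step. For $\omega\in K^*$ and $y\in\Gamma$, define the symmetric convex body
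$$Q_\omega(y):=\{h\in\delta(\Gamma-\Gamma)\mid R_\omega(y+h,y)+R_\omega(y-h,y)\le1\}.$$
Given an inner product $E$ on $\mathbb R^n$, a vector $\ell$ and $\mu>0$, define
$$e_\ell(y):=\min_{y'\in M}\Big\{\tfrac12|y'-y-\ell|_E^2+\mu^{-2}R_\omega(y',y)\Big\},\qquad\psi:=e_\ell-e_{-\ell}. \tag{9}$$
The minimand is strongly convex in $y'$, so $\psi$ is $C^1$ on $\operatorname{int}M$ by Danskin's theorem. These *test functions* form a definable family with parameters $(\omega,E,\ell,\mu)$.

**Lemma 5.2.** *Let $x,x+\Delta\in\Gamma$ and $1\le R_\omega(x+\Delta,x)\le2$.*

1. *For every $z\in[x,x+\Delta]$, we have $cQ_\omega(x)\subset Q_\omega(z)\subset CQ_\omega(x)$.*
2. *Suppose that the unit ball $B_E$ satisfies $B_E\subset Q_\omega(x)\subset2\sqrt nB_E$, and that $H_\omega(x)[\Delta,\Delta]\le\varepsilon$, where $0<\varepsilon\le c$. Then some test function satisfies*
$$|\psi(x)|\le C\varepsilon^{\alpha_0},\qquad|\nabla\psi(x)^T\Delta|\ge c,$$
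*where $\alpha_0=3^{-n-1}/(2p)$. It can be chosen from a list of $n(n+1)$ functions that depends only on $(\omega,E,\varepsilon)$.*

*Proof.* Let $\{y,y'\}=\{x,z\}$, in either order. Put $y''=y-\delta(y'-y)$ and $\kappa=\delta/(1+\delta)$. By Lemma 2.1, $R_\omega(y',y)$ and $R_\omega(y'',y)$ are at most $C$. For $h\in Q_\omega(y')$, we have $y\pm\kappa h=\kappa(y'\pm h)+(1-\kappa)y''$. By convexity,
$$f_\omega(y+\kappa h)+f_\omega(y-\kappa h)-2f_\omega(y)\le\kappa+2\kappa R_\omega(y',y)+2(1-\kappa)R_\omega(y'',y)\le C.$$
So $ch\in Q_\omega(y)$, which proves item 1.

For item 2, norms and orthogonality refer to $E$. Put $\zeta(h)=R_\omega(x+h,x)$. On $B_E$, convexity and Lemma 2.1 give
$$\zeta(h)\le|h|,\qquad\zeta(-h)\le C\zeta(h),\qquad\zeta(\tau h)\ge c\tau^p\zeta(h)\quad(0\le\tau\le1).$$
Consequently, $\zeta(\sum h_i)\le C\sum\zeta(h_i)$ whenever there are at most $n+1$ terms, and the terms and their sum lie in $B_E$. Also, for some constant $c_1>0$, we have $c_1\Delta\in B_E$ and $\zeta(c_1\Delta)\ge c$.

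*Separating the flat directions.* Let $\mu_j=\varepsilon^{3^{-j}/2}$, so that $\mu_j=\mu_{j+1}^3$. Start with $V_0=\{0\}$. If some unit vector $u\perp V_j$ has $\zeta(u)\le\mu_{j+1}$, put $V_{j+1}=V_j+\mathbb Ru$. The process stops at some $j\le n$. Write $V=V_j$ and $\mu=\mu_{j+1}$, and decompose vectors as $h=h_V+h_\perp$. For $h\in B_E$,
$$\zeta(h_V)\le C\mu^3,\qquad c\mu|h_\perp|^p\le\zeta(h_\perp)\le C(\zeta(h)+\mu^3). \tag{10}$$
Since $c\le\zeta(c_1\Delta)\le C(\mu^3+|\Delta_\perp|)$, we have $|\Delta_\perp|\ge c$ when $\varepsilon$ is small. So, in an orthonormal basis fixed in advance for $E$, some vector $\ell$ has $|E(\ell,\Delta_\perp)|\ge c$. There are $n(n+1)$ possible pairs $(\ell,\mu)$.

*The value of $\psi$.* Let $x+h$ be the minimizer in (9) for $y=x$. Comparison with $h=0$, using strong convexity, gives $|h|\le1$ and $\zeta(h)\le\mu^2/2$. By (10), $|h_\perp|\le C\mu^{1/p}$. Comparison with $\ell_V$ gives
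$$\tfrac12|\ell_\perp|^2-|h_\perp|+\tfrac12|h_V-\ell_V|^2\le e_\ell(x)\le\tfrac12|\ell_\perp|^2+C\mu .$$
Therefore
$$\big|e_\ell(x)-\tfrac12|\ell_\perp|^2\big|\le C\mu^{1/p},\qquad|h-\ell_V|\le C\mu^{1/(2p)}.$$
The same estimates hold for $-\ell$. Hence $|\psi(x)|\le C\mu^{1/p}\le C\varepsilon^{\alpha_0}$.

*The derivative of $\psi$.* By Danskin's theorem,
$$\nabla e_\ell(x)^T\Delta=E(\ell-h,\Delta)-\mu^{-2}H_\omega(x)[h,\Delta].$$
Since $H_\omega(x)[h,h]\le A\zeta(h)$, the last term has absolute value at most $C\sqrt\varepsilon/\mu\le C\varepsilon^{1/3}$. So $\nabla\psi(x)^T\Delta$ differs from $2E(\ell,\Delta_\perp)$ by at most $C\varepsilon^{\alpha_0/2}$. The conclusion follows for small $\varepsilon$. □

To control the number of test functions in use, we discretize their parameters.

**Lemma 5.3.** *The interior of a proper cone in $\mathbb R^j$ contains a countable set $\mathcal N$ with the following properties, in the order of that cone. For every $a\succ0$, some $v\in\mathcal N$ satisfies $v/2\preceq a\preceq2v$. For $r\ge1$, at most $(1+4r^2)^j$ elements of $\mathcal N$ satisfy $a/r\preceq v\preceq ra$.*

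*Proof.* Take a maximal set in which no two distinct elements satisfy $v/2\preceq v'\preceq2v$. Maximality gives the first property. Consider the norm whose unit ball is $\{y\mid-a\preceq y\preceq a\}$. The elements between $a/r$ and $ra$ have norm at most $r$ and are at mutual distance greater than $1/(2r)$. Comparing volumes gives the bound, and countability follows. □

Write $x^+(\xi):=x+\frac12\sigma\xi T(x)s(x)$ for $\xi\in[0,1]$. The next inequality is the main estimate for the method.

**Proposition 5.4.** *Let $\alpha=\alpha_0/(2p)$. There are polynomials $P_x$ of degree at most $n$, measurable in $x\in X\cap\Gamma$ and with $P_x(0)=1$, such that*
$$\int_{X\cap\Gamma}\int_0^1\varphi(x^+(\xi))\,T(x)^{-\alpha}\,|P_x(\xi)|\,d\xi\,dx\le C\int_\Gamma\varphi \tag{11}$$
*for every Borel function $\varphi\ge0$ on $\Gamma$.*

*Proof.* Split the domain according to the value $T(x)=2^{-j}$, and let $j_0$ be a large constant. For $j\le j_0$, take
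$$P_x(\xi)=\det\big(I+\sigma\xi2^{-j-1}Js(x)\big).$$
Applying (7) for each fixed $j$ and $\xi$ bounds the contribution of these points.

For $j>j_0$, put $\Delta=2^{-j}s(x)$ and give $x$ a *label* $(j,v,\theta,E,\psi)$, as follows.

- Choose $v$ in the net of Lemma 5.3 for $K$, with $v/2\preceq a(x)\preceq2v$. Let $w$ and $\eta$ be as in Lemma 5.1.
- Let $\theta$ be the integer power of $2$ with $\theta\le\eta<2\theta$, and put $\omega=w/\theta$.
- Choose $E$ in the net for the positive semidefinite cone of $\mathbb S^n$, with $B_E\subset Q_\omega(x)\subset2\sqrt nB_E$. This is possible by John's theorem.
- By Lemma 5.1, Lemma 5.2 applies with $\varepsilon=C2^{-j/p}$. Choose $\psi$ from its list, so that $|\psi(x)|\le C2^{-2\alpha j}$ and $|\nabla\psi(x)^T\Delta|\ge c$.

There are countably many labels, and the conditions on $x$ are Borel. Taking the first admissible label makes the assignment measurable.

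Fix a label. Let $Y$ be the set of points that carry it, and put $Z=\{x^+(\xi)\mid x\in Y,\ \xi\in[0,1]\}\subset\Gamma$. Consider
$$\Phi(x,\xi)=\big(x+\sigma\xi2^{-j-1}s(x),\ \psi(x)\big)$$
on $(X\cap\operatorname{int}M)\times\mathbb R$. All these maps belong to one definable family. The determinant of $J\Phi(x,\xi)$ is a polynomial in $\xi$ of degree at most $n$, and for $x\in Y$,
$$|\det J\Phi(x,0)|=\tfrac\sigma2\,|\nabla\psi(x)^T\Delta|\ge c .$$
Define $P_x(\xi)=\det J\Phi(x,\xi)/\det J\Phi(x,0)$. The image of $Y\times[0,1]$ lies in the product of $Z$ with an interval of length $C2^{-2\alpha j}$. By (7), the label contributes at most $C2^{-\alpha j}\int_Z\varphi$ to (11).

It remains to count, for given $j$ and $z$, the labels with $z\in Z$. By (1) and item 2 of Lemma 2.4, $a(z)/C\preceq v\preceq Ca(z)$. So there are at most $C$ choices of $v$. Since $c2^{-j}\le\theta\le C$, there are at most $Cj$ choices of $\theta$.

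These two parameters determine $\omega$. By item 1 of Lemma 5.2, $cQ_\omega(z)\subset B_E\subset CQ_\omega(z)$, so Lemma 5.3 leaves at most $C$ choices of $E$. Finally, there are at most $n(n+1)$ choices of $\psi$. The total contribution is thus at most $C\sum_jj2^{-\alpha j}\int_\Gamma\varphi$. □

## 6 The Newton method and its convergence rate

**Centered Newton algorithm**

0. Choose $x^0\in X\cap\Gamma$ and $r_0\in[0,\frac12]$. Set $k\leftarrow0$.

1. If $S(x^k)=\{0\}$, stop. Otherwise compute $s^k=s(x^k)$, and draw $\xi_k,\xi_k'$ independently and uniformly from $[0,1]$.

2. (*Long step.*) If $\|s^k\|\le r_k$, let $\varepsilon_k$ be the largest integer power of $2$ not exceeding $\|s^k\|$, and try
$$z=x^k+(1-\varepsilon_k\xi_k')s^k .$$
Accept $z$ if $z\in U$, $F(z)\prec F(x^k)$, and either $z\in X$ or $S(z)=\{0\}$. In that case set $x^{k+1}=z$ and $r_{k+1}=\|s^k\|^{3/2}$, and go to **4**.

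3. (*Damped step.*) Set $T_k=T(x^k)$, $x^{k+1}=x^k+\frac12\sigma\xi_kT_ks^k$ and $r_{k+1}=r_k$.

4. Set $k\leftarrow k+1$ and go to **1**.

By Proposition 4.2, a point at which the algorithm stops is efficient. Long steps serve only to obtain quadratic convergence, and the choice $r_0=0$ suppresses them.

**Theorem 6.1.** *Let $F$ be real analytic and $K$-convex, let $\Gamma$ be a compact level set of a noncritical point, and let $b$ be definable in $\mathbb R_{\rm an,exp}$. There is $\rho\in(0,1)$ with the following properties.*

1. *For almost every noncritical $x^0\in\Gamma$, with probability one, the algorithm is well defined and $F(x^{k+1})\prec F(x^k)$ at every step. Either it stops at an efficient point, or $G(x^k)=O(\rho^k)$ and $\{x^k\}$ converges R-linearly to an efficient point.*
2. *Let $r_0=0$, and let $x^0$ be uniformly distributed on $\Gamma$. For each $k$, the probability that $x^0$ is noncritical and $G_w(x^k)>\rho^kG_w(x^0)$ for some $w\in K^*$ is at most $2^{-k}$.*

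*In the polynomial case, $\rho$ depends only on $n,d,K,b$ and $\sigma$.*

*Proof.* We first obtain an analogue of (11) for long steps. Let $x\in X\cap\Gamma$ with $\|s(x)\|\le\frac12$, let $\varepsilon=\varepsilon(x)$ be as in step 2, and put
$$\tilde P_x(\xi)=(4/\varepsilon)^n\det\big(I+(1-\varepsilon\xi)Js(x)\big).$$
The determinant equals $1$ at $\xi=1/\varepsilon$. By Chebyshev's bound on the growth of polynomials [1], $\max_{[0,1]}|\tilde P_x|\ge1$. Extend $\varphi$ by zero outside $\Gamma$. Applying (7) for fixed $\varepsilon$ and $\xi$, and summing over the dyadic values of $\varepsilon$, we get
$$\iint\varphi\big(x+(1-\varepsilon\xi)s(x)\big)\,\varepsilon^{n+1}|\tilde P_x(\xi)|\,d\xi\,dx\le C\int_\Gamma\varphi. \tag{12}$$

Let $x^0$ be uniform on $\Gamma$, and let $\mathcal A_k$ be the event that $x^0,\dots,x^{k-1}$ exist and belong to $X$. Define
$$(\pi_i,Y_i)=\begin{cases}\big(T_i^{-\alpha},\ |P_{x^i}(\xi_i)|\big)&\text{if step $i$ is damped},\\[2pt]\big(\varepsilon_i^{n+1},\ |\tilde P_{x^i}(\xi_i')|\big)&\text{if step $i$ is long}.\end{cases}$$
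Given the past, the expectation of $\varphi(x^{i+1})\pi_iY_i$ is at most the sum of the inner integrals in (11) and (12), evaluated at $x^i$. By induction,
$$\mathbb E\Big[1_{\mathcal A_k}\,\varphi(x^k)\prod_{i<k}\pi_iY_i\Big]\le\frac{C^k}{\operatorname{vol}\Gamma}\int_\Gamma\varphi. \tag{13}$$
The product is positive almost surely, so the iterates almost surely avoid any given null set. Damped steps produce noncritical points. By item 1 of Proposition 4.2, the algorithm is therefore almost surely well defined when $x^0$ is noncritical. Strict decrease follows from (3) and step 2.

If $P$ has degree at most $n$ and $\max_{[0,1]}|P|\ge1$, the Remez inequality [1] shows that $\{\xi\in[0,1]\mid|P(\xi)|\le t\}$ has measure at most $4t^{1/n}$. Hence $\int_0^1|P|^{-1/(2n)}\le4$, and
$$\mathbb E\Big[1_{\mathcal A_k}\prod_{i<k}Y_i^{-1/(2n)}\Big]\le8^k,\qquad\mathbb E\prod_{i<k}\xi_i^{-1/2}=2^k .$$
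Apply Markov's inequality to these two estimates and to (13) with $\varphi=1$. On $\mathcal A_k$, outside an event of probability $2^{-k}$, each of $\prod\pi_iY_i$, $\prod Y_i^{-1}$ and $\prod\xi_i^{-1}$ is at most $C^k$. Thus, with all indices below $k$,
$$\prod_{i\text{ damped}}\xi_iT_i\ \ge\ c^k\Big(\prod_{i\text{ long}}\varepsilon_i\Big)^{(n+1)/\alpha}. \tag{14}$$

Suppose first that $\prod\varepsilon_i\ge2^{-k/2}$, which always holds when $r_0=0$. Then at least $k/2$ steps are damped. By (14) and the arithmetic–geometric mean inequality, $\sum_{i\text{ damped}}\xi_iT_i\ge ck$. At a damped step, Lemma 2.4 and (6) give
$$G_w(x^{i+1})\le\Big(1-\frac{\sigma^2\xi_iT_i}{2\nu A}\Big)G_w(x^i).$$
The gaps never increase, so $G_w(x^k)\le e^{-ck}G_w(x^0)$ for all $w\in K^*$. This proves item 2.

Suppose now that $\prod\varepsilon_i<2^{-k/2}$, and let $j<k$ be the last long step. At long steps $\varepsilon_i\ge\|s^i\|^2$, and $\log(1/\|s^i\|)$ grows by a factor of at least $3/2$ from each long step to the next. Therefore $\prod\varepsilon_i\ge\|s^j\|^6$, and $\|s^j\|\le2^{-k/12}$. By (6),
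$$G_w(x^k)\le G_w(x^j)\le\nu A\,2^{-k/12}\max_\Gamma\|g_w\| .$$

Take $\rho=\max\{e^{-c},2^{-1/12}\}$. Item 1 follows from the Borel–Cantelli lemma, Fubini's theorem and Lemma 2.3. □

The order of convergence cannot be improved in general: for $F(x)=x^4$ we have $s(x)=-x/3$. Nor can analyticity be replaced by $C^\infty$ smoothness. For $F(x)=e^{-1/x^2}$ on $(-\frac12,\frac12)$ we have $s(x)=O(x^3)$, and the iterates do not converge linearly. The proof gives no useful numerical value of $\rho$.

We next recover the quadratic rate of [8]. Positive definiteness is needed only at the limit, and only for its multipliers.

**Theorem 6.2.** *Suppose that the algorithm, with $r_0>0$, generates an infinite sequence converging to an efficient point $\bar x$. If $H_w(\bar x)$ is positive definite for every multiplier $w$ of $\bar x$, then all steps are eventually long and the convergence is q-quadratic.*

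*Proof.* By compactness, $H_w(y)$ is uniformly positive definite when $y$ is near $\bar x$, $w\in K^*$ is a unit vector and $\|g_w(y)\|$ is small. For such $y$ and $w$,
$$\|h\|\le C\|g_w(y)\|\qquad\forall h\in S(y). \tag{15}$$
Let $x=x^k$ and $s=s^k$, with $k$ large. Using a multiplier of $\bar x$ in (15), we see that $S(x)$ has radius at most $C\|x-\bar x\|$. In particular, $\|s\|\le C\|x-\bar x\|$.

Fix $e\succ0$, and let $\mu$ be the largest number such that $q_x(h)\preceq-\mu e$ for some $h$. It tends to zero as $k\to\infty$. Separating the convex sets $q_x(\mathbb R^n)+K$ and $-\mu e-\operatorname{int}K$, we find a unit vector $w'\in K^*$ with $\langle w',q_x(h)\rangle\ge-C\mu$ for all $h$. Hence $\|g_{w'}(x)\|^2\le C\mu$. By (15), $\|s\|^2\le C\mu$, and then (5) gives
$$q_x(s)\preceq-c\|s\|^2e .$$

The trial point of step 2 is $z=x+ts$, with $1-\|s\|\le t\le1$. It satisfies
$$F(z)-F(x)\preceq tq_x(s)+C\|s\|^3e\prec0 .$$
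By Lemma 4.1, some unit vector $w\in K^*$ has $g_w(x)+H_w(x)s=0$. So $\|g_w(z)\|\le C\|s\|^2$, and by (15), $S(z)$ has radius at most $C\|s\|^2$. If $z$ is noncritical, then $z\in X$. If $z$ is critical, (15) with one of its multipliers gives $S(z)=\{0\}$. Thus, for large $k$, a long step is accepted whenever it is tried.

Since $s^k\to0$ and the positive threshold $r_k$ changes only at long steps, long steps occur arbitrarily late. After a late one, $\|s^{k+1}\|\le C\|s^k\|^2\le r_{k+1}$, so all subsequent steps are long. Finally, $\bar x\in L(x^{k+1})$, and item 2 of Proposition 4.2 gives
$$\|x^{k+1}-\bar x\|\le C\|s^k\|^2\le C\|x^k-\bar x\|^2 .$$
□

## 7 Arbitrary cones and an explicit rate

We do not know whether Theorem 6.1 holds without the definability assumption. For an arbitrary proper cone, linear convergence can be obtained deterministically by averaging the Hessians. In this section $b$ is any barrier as in Section 4. Put
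$$N=\dim\mathcal K=\frac{mn(n+1)}2,\qquad\gamma=\frac1{2N}.$$

**Averaged centered Newton algorithm**

0. Choose a noncritical $x^0\in\Gamma$ and $B_0\in\operatorname{int}\mathcal K$, for example $B_0[h,h]=\|h\|^2e$ with $e\succ0$. Set $k\leftarrow0$.

1. Let $s^k$ minimize $b\big(-JF(x^k)h-\frac12B_k[h,h]\big)$. Put $T_k=T^*(x^k,s^k)$.

2. Set
$$x^{k+1}=x^k+\tfrac12\gamma\sigma T_ks^k,\qquad B_{k+1}=(1-\gamma)B_k+\int_0^1(1-\tau)D^2F(x^k+\tau T_ks^k)\,d\tau .$$

3. Set $k\leftarrow k+1$ and go to **1**.

All the $B_k$ lie in $\operatorname{int}\mathcal K$, and all the iterates are noncritical by Lemma 2.4. So the algorithm is well defined, by Lemma 4.1.

To measure the initial scaling, let $\Lambda\ge1$ be such that
$$\Lambda B_0-D^2F(y)\in\mathcal K,\qquad\langle w,B_0[y-y',y-y']\rangle\le\Lambda G_w(x^0)$$
for all $y,y'\in L(x^0)$ and $w\in K^*$. Such a number exists by compactness and Lemma 2.2. The algorithm does not use it.

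**Theorem 7.1.** *Let $K$ be any proper cone, let $F$ be real analytic and $K$-convex, and let $x^0$ be any noncritical point of the compact level set $\Gamma$. Then $F(x^{k+1})\prec F(x^k)$ for all $k$, and $\{x^k\}$ converges R-linearly to an efficient point. For all $w\in K^*$ and all $k\ge8N\log(2N\Lambda)$,*
$$G_w(x^k)\le\exp\Big(-\frac{\sigma^2(1-\sigma)^2\,k}{34000\,\nu(n+1)^2N^2A^2}\Big)\,G_w(x^0).$$
*In the polynomial case, with $\nu=m$ and $\sigma=\frac12$, every gap $G_w$ is reduced by a factor $\varepsilon\in(0,1)$ within*
$$O\big(m^3n^6d^8\log(1/\varepsilon)+mn^2\log(2mn\Lambda)\big)$$
*iterations.*

*Proof.* Strict decrease follows from (3). We show first that $B_k$ is not too large, and then that the numbers $T_k$ are not too small on average.

By Lemma 2.4, $G_w(x^j)\le(1-\gamma/2)^{j-k}G_w(x^k)$ for $j\le k$. The level sets are nested. So, for $h\in L(x^k)-L(x^k)$, inequality (2) gives
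$$\begin{aligned}\langle w,B_k[h,h]\rangle&\le(1-\gamma)^k\Lambda G_w(x^0)+8A^2\sum_{j<k}(1-\gamma)^{k-1-j}G_w(x^j)\\&\le\big(\Lambda(1-\gamma/2)^k+32A^2N\big)G_w(x^k).\end{aligned}$$
For $k\ge4N\log\Lambda$, this is at most $\Theta G_w(x^k)$, where $\Theta=33A^2N$.

Let $q$ be the model at step $k$, and take $h=\bar c(x^k)-x^k$. By (1), $g_w(x^k)^Th\le-G_w(x^k)/(n+1)$. Therefore
$$\Big\langle w,q\Big(\frac h{(n+1)\Theta}\Big)\Big\rangle\le-\frac{G_w(x^k)}{2(n+1)^2\Theta}\qquad\forall w\in K^*.$$
Combining this with (5) and Lemma 2.4, we obtain, for $k\ge4N\log\Lambda$,
$$G_w(x^{k+1})\le\Big(1-\frac{\sigma^2T_k}{264\,\nu(n+1)^2N^2A^2}\Big)G_w(x^k). \tag{16}$$

For $B\in\operatorname{int}\mathcal K$, let $V(B)$ be the $N$-dimensional volume of $I(B)=\mathcal K\cap(B-\mathcal K)$. If $B'\in\mathcal K$ and $l$ is a nonzero linear functional that is nonnegative on $\mathcal K$, then
$$V(B+B')\ge\big(1+l(B')/l(B)\big)V(B). \tag{17}$$
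Indeed, $I(B+B')$ contains $I(B)+[0,1]B'$. If $l(B')>0$, each chord of $I(B)$ parallel to $B'$ has length at most $l(B)/l(B')$, measured in units of $B'$, and it is lengthened by one unit.

Let $B'$ be the integral in step 2. If $T_k<1$, take $w$ from item 1 of Lemma 2.4 and put $l(B)=\langle w,B[s^k,s^k]\rangle$. Since $q(s^k)\preceq0$,
$$l(B')=\frac{R_w(x^k+T_ks^k,x^k)}{T_k^2}=-\frac{(1-\sigma)g_w(x^k)^Ts^k}{T_k}\ge\frac{1-\sigma}{2T_k}\,l(B_k).$$
Using (17) and $(1-\gamma)^N\ge\frac12$, we get
$$V(B_{k+1})\ge\frac{1-\sigma}{4T_k}\,V(B_k).$$
This inequality also holds when $T_k=1$, since $V(B_{k+1})\ge V(B_k)/2$ in all cases.

By induction, $2N\Lambda B_0-B_k\in\mathcal K$. For $k\ge8N\log(2N\Lambda)$, it follows that
$$V(B_k)\le(2N\Lambda)^NV(B_0)\le2^kV(B_0),\qquad\text{and so}\qquad\prod_{j<k}T_j\ge\Big(\frac{1-\sigma}8\Big)^k .$$
Since $T_j\le1$, the same lower bound holds for the product over $\lfloor k/2\rfloor\le j<k$. By the arithmetic–geometric mean inequality, the sum of these $T_j$ is at least $(1-\sigma)^2k/128$. Inequality (16) applies at all these indices, which proves the stated estimate.

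Convergence to an efficient point follows from Lemma 2.3. The bound for polynomials follows by taking $A=64d^4$. □
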